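\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\devalf}{\mathrm{DeVA}_{\ell_\infty}}
\newcommand{\devasf}{\mathrm{DeVA}_{S_\infty}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\msign}{msign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\fvec}{vec}

\title{A Row-wise Proof of Convergence for Decoupled Variance Adaptation\\ in Vector and Matrix Optimization}
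\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decoupled Variance Adaptation (DeVA) multiplies a sign or matrix sign direction by entrywise adaptive stepsizes. \citet{song} prove its matrix convergence theorem through spectral--nuclear duality, and its vector theorem through a separate estimate on the probability of a wrong sign. We obtain both from one two-step descent lemma for directions whose blocks have Euclidean length at most one. The blocks are single coordinates for vectors and rows for matrices. The matrix proof then uses no nuclear norm and only one fact about the matrix sign: its rows have length at most one. The hypotheses are unchanged and the bounds improve. The vector noise term is halved, and the matrix smoothness term shrinks by a factor of up to $\max(n,m)$ for $n\times m$ parameters. We also derive the coordinate-wise formula for the matrix update from a single identity.
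\end{abstract}

\section{Introduction}

Many optimizers for deep learning normalize the gradient before taking a step. SignSGD \citep{bernstein} normalizes each coordinate, while spectral descent \citep{carlson} and Muon \citep{jordan} normalize each singular value. Adam can be read as a sign method whose stepsizes respond to the gradient variance \citep{balles18}. The DeVA framework of \citet{song} carries this reading over to matrices and leads to the update
\[
X_{t+1}=X_t-\underbrace{\eta\,\Gamma_t}_{\text{entrywise stepsizes}}\odot\underbrace{\msign(G_t)}_{\text{spectral direction}} .
\]
Their main convergence theorem (Theorem 4.15 there) bounds the average weighted inner product of $G_t$ and $\msign(G_t)$. Its smoothness and noise hypotheses are entrywise, and so are its error terms. Its proof nevertheless passes to the nuclear norm by duality and comes back through a rank inequality.

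\emph{Can this spectral detour be removed, so that the matrix theorem and the vector theorem have the same proof?}

It can, by treating a row of $\msign(G)$ exactly like a coordinate of $\sign(g)$. We reprove all three theorems of \citet{song} without using any of their results (see Table~\ref{tab:summary}).

\textit{One Argument:} Lemma~\ref{lem:descent} yields both convergence theorems (Theorems~\ref{thm:vector} and~\ref{thm:matrix}). It keeps the standard pattern of smoothness followed by telescoping, and needs only Euclidean estimates in between.

\textit{Sharper Bounds:} The vector noise constant drops from $2$ to $1$. In the matrix smoothness term, the sum along each row is replaced by its largest entry.

\textit{Direct Derivation:} The coordinate-wise form of the matrix update (Theorem~\ref{thm:coord}) follows by reading the singular value decomposition (SVD) entry by entry.

\begin{table}[t]
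\centering\small
\caption{Steps in the proofs of \citet{song} and their replacements. Smoothness, the second-moment bound on the noise, telescoping, and the comparison of a mean with a root mean square are common to both treatments.}
\label{tab:summary}
\begin{tabular}{p{0.22\textwidth}p{0.41\textwidth}p{0.27\textwidth}}
\toprule
\textbf{Theorem there} & \textbf{Steps removed} & \textbf{Replacement}\\
\midrule
4.15 (matrix rate) & Entry bound for $\msign$; spectral--nuclear H\"older inequality; nuclear--Frobenius comparison & Cauchy--Schwarz on rows of length at most one\\[3pt]
4.12 (vector rate) & A second descent argument; sign-mismatch identity; mismatch probability bound & The same lemma with one-element blocks\\[3pt]
3.1 (update formula) & Inversion of the sample curvature; commuting $\msign$ with rotations & One entrywise identity\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization.}
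Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:methods} gives the row observation and the update formula, and Section~\ref{sec:analysis} states the convergence results. Appendix~\ref{app:related} discusses earlier work. Appendices~\ref{app:methods} and~\ref{app:analysis} contain the proofs.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $\odot$ for the entrywise product and $\inner{\cdot}{\cdot}$ for the Euclidean inner product. Matrices in $\R^{n\times m}$ are identified with vectors in $\R^{nm}$ by stacking rows, an operation denoted $\fvec$, and $r=\min(n,m)$. The restriction of $x$ to a set $B$ of coordinates is $x_B$. The Frobenius and nuclear norms are $\norm{\cdot}_F$ and $\norm{\cdot}_*$.

\paragraph{Sign and Spectral Descent.}
The sign of a vector is taken entrywise. If $G=U\Sigma V^T$ is a compact SVD, then $\msign(G)=UV^T$, with $\msign(0)=0$. The proofs are unchanged if singular vectors for zero singular values are also kept in $U$ and $V$.

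\section{Our Methods}\label{sec:methods}

Fix a partition $\mathcal P$ of the coordinates. Call $s$ \emph{block-bounded} if $\norm{s_B}_2\le1$ for every $B\in\mathcal P$. This is the only property of the direction that our descent lemma uses.

\subsection{Connection to Sign Descent}

The vector $\sign(g)$ is block-bounded for the partition into single coordinates. For $S=\msign(G)=UV^T$, the matrix $SS^T=UU^T$ is an orthogonal projection, so
\begin{equation}\label{eq:rows}
\sum_j S_{ij}^2=(UU^T)_{ii}\le 1\qquad\text{for every row } i.
\end{equation}
The same holds for columns, since $S^TS=VV^T$. Taking rows when $n\le m$ and columns otherwise, we see that $\msign(G)$ is block-bounded for a fixed partition into $r$ blocks.

\subsection{Matrix Extension}

The entrywise stepsizes of $\devasf$ come from a whitening update. For a random gradient $G$ with finite second moment, take eigendecompositions
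\[
GG^T=Q_L\diag(\alpha_i^2)Q_L^T,\qquad G^TG=Q_R\diag(\beta_j^2)Q_R^T,\qquad \alpha_i,\beta_j\ge0,
\]
and define
\[
H=(GG^T)^{1/2}\otimes(G^TG)^{1/2},\qquad \fvec(\Delta X^*)=-\E[H]^{-1/2}\fvec(G).
\]
In the basis $Q_L\otimes Q_R$, the matrix $H$ is diagonal with entries $\alpha_i\beta_j$. The \emph{local stability} hypothesis of \citet{song} is that $\E[H]$ is diagonal in this basis with entries $\E[\alpha_i\beta_j]$. It holds, for instance, when $Q_L$ and $Q_R$ are not random. Singular cases are covered by using pseudoinverses, that is, $0^{-1/2}:=0$.

\begin{theorem}[Coordinate-wise form; Theorem 3.1 of \citealp{song}]\label{thm:coord}
Under local stability,
\[
\Delta X^*=-Q_L\big(\Gamma\odot\msign(Q_L^TGQ_R)\big)Q_R^T,
\qquad \Gamma_{ij}=(\alpha_i\beta_j)^{1/2}\,\E[\alpha_i\beta_j]^{-1/2}.
\]
\end{theorem}

Here $\Gamma$ is their matrix $\widetilde E^{-1/2}$. The proof is in Appendix~\ref{app:methods}. The convergence analysis does not depend on it.

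\section{Analysis}\label{sec:analysis}

Let $f:\R^d\to\R$ be differentiable with $f^*=\inf f>-\infty$. Fix an initial point $x_1$ and put $\Delta=f(x_1)-f^*$. Let $\F_t$ be generated by the first $t$ mini-batches, and write $\E_t=\E[\,\cdot\mid\F_{t-1}]$. We use the hypotheses of \citet{song}.

\begin{assumption}[Smoothness]\label{ass:smooth}
There are $L_1,\dots,L_d>0$ such that, for all $x,y$,
\[
f(y)\le f(x)+\inner{\nabla f(x)}{y-x}+\frac12\sum_k L_k(y_k-x_k)^2 .
\]
\end{assumption}

With $d=nm$ this is their matrix smoothness condition. Their blockwise vector condition is the case where $L_k$ is constant on groups of coordinates. Those groups need not be related to $\mathcal P$.

\begin{assumption}[Noise]\label{ass:noise}
The gradient estimate $g_t$ is $\F_t$-measurable, and its error $e_t=g_t-\nabla f(x_t)$ satisfies $\E_te_t=0$ and $\E_te_{t,k}^2\le\sigma_k^2/b$ for every $k$, where $\sigma_k\ge0$.
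\end{assumption}

This holds when $g_t$ averages $b$ fresh independent unbiased samples with coordinate variances at most $\sigma_k^2$.

\begin{assumption}[Weights]\label{ass:weights}
The weights $\gamma_t\in\R^d_{>0}$ are bounded and $\F_{t-1}$-measurable.
\end{assumption}

\begin{lemma}[Block-bounded descent]\label{lem:descent}
Let $x_{t+1}=x_t-\eta\,\gamma_t\odot s_t$, where $\eta>0$ and $s_t$ is $\F_t$-measurable and block-bounded for $\mathcal P$. Put
\[
a_{t,B}=\norm{(\gamma_t\odot\sigma)_B}_2,\qquad c_{t,B}=\max_{k\in B}L_k\gamma_{t,k}^2 .
\]
Under Assumptions~\ref{ass:smooth}--\ref{ass:weights},
\begin{equation}\label{eq:master}
\frac1T\sum_{t=1}^T\E\inner{g_t}{\gamma_t\odot s_t}
\le\frac{\Delta}{\eta T}+\frac1T\,\E\sum_{t=1}^T\sum_{B\in\mathcal P}\Big(\frac{a_{t,B}}{\sqrt b}+\frac\eta2\,c_{t,B}\Big).
\end{equation}
\end{lemma}

\subsection{Convergence result for $\devalf$}

We first take single coordinates as blocks.

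\begin{theorem}[Theorem 4.12 of \citealp{song}, sharpened]\label{thm:vector}
Let $x_{t+1}=x_t-\eta\,\gamma_t\odot\sign(g_t)$ with $\eta=1/\sqrt T$ and $b=T$. Define the entrywise averages $\overline\gamma=\frac1T\sum_t\gamma_t$ and $\overline{\gamma^2}=\frac1T\sum_t\gamma_t^2$. Under Assumptions~\ref{ass:smooth}--\ref{ass:weights},
\[
\frac1T\sum_{t=1}^T\E\norm{\gamma_t\odot\nabla f(x_t)}_1
\le\frac1{\sqrt T}\Big(\Delta+\E\norm{\overline\gamma\odot\sigma}_1+\frac12\E\norm{\overline{\gamma^2}\odot L}_1\Big).
\]
\end{theorem}

The original bound has a factor $2$ on the middle term, which comes from counting sign mismatches.

\subsection{Convergence result for $\devasf$}

Taking rows as blocks gives the main theorem. We write $X_t,G_t,\Gamma_t$ for $x_t,g_t,\gamma_t$, and regard $L$ and $\sigma$ as $n\times m$ matrices.

\begin{theorem}[Theorem 4.15 of \citealp{song}]\label{thm:matrix}
Let $X_{t+1}=X_t-\eta\,\Gamma_t\odot\msign(G_t)$ with $\eta=1/\sqrt T$ and $b=T$. Define
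\[
\psi(G_t)=\E\inner{G_t}{\Gamma_t\odot\msign(G_t)},\qquad
\hat\Gamma_{ij}=\Big(\frac1T\sum_{t=1}^T\Gamma_{t,ij}^2\Big)^{1/2}.
\]
Under Assumptions~\ref{ass:smooth}--\ref{ass:weights},
\[
\frac1T\sum_{t=1}^T\psi(G_t)
\le\frac1{\sqrt T}\Big(\Delta+\sqrt r\,\E\norm{\hat\Gamma\odot\sigma}_F+\frac12\,\E\sum_{i,j}L_{ij}\hat\Gamma_{ij}^2\Big).
\]
\end{theorem}

The proof simply relaxes \eqref{eq:master}, which is the stronger statement. For example, with unit weights and $L_{ij}=L_0$, the smoothness sum is $rL_0$ in \eqref{eq:master} and $nmL_0$ in Theorem~\ref{thm:matrix}. The gain carries over to non-adaptive spectral descent.

\begin{corollary}\label{cor:spectral}
Consider the same iteration and assumptions with all weights equal to one, $\Delta>0$, and $n\le m$ (transpose otherwise). Let $A\ge\sum_i\norm{\sigma_{i,\cdot}}_2$ and $C\ge\sum_i\max_jL_{ij}$. If $\eta=\sqrt{2\Delta/(TC)}$ and $b\ge A^2T/(2\Delta C)$, then
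\[
\frac1T\sum_{t=1}^T\E\norm{\nabla f(X_t)}_*\le2\sqrt{2\Delta C/T}.
\]
\end{corollary}

The choice $A=\sqrt r\norm{\sigma}_F$, $C=\sum_{i,j}L_{ij}$ gives Corollary 4.16 of \citet{song}. We close with two comments on the statements. Neither is needed for the proofs.

\begin{remark}[Expectations]\label{rem:expect}
\citet{song} print no expectation on the right side of their matrix bound, or on either side of their vector bound, although their proofs take total expectations. For deterministic weights, Theorem~\ref{thm:matrix} is exactly the printed inequality. In general the expectations cannot be dropped (Appendix~\ref{app:remarks}).
\end{remark}

\begin{remark}[The measure $\psi$]\label{rem:psi}
For nonconstant weights, $\inner{G}{\Gamma\odot\msign(G)}$ can be negative (Appendix~\ref{app:remarks}). The lower bound $\min_{ij}\Gamma_{ij}\cdot\norm{G}_*$ in Remark 4.7 of \citet{song} therefore fails in general. Theorem~\ref{thm:matrix} is unaffected, but that remark cannot be used to turn it into a bound on the gradient norm.
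\end{remark}

\section*{Impact Statement}
This work concerns the proofs of existing guarantees. It introduces no new optimizer and reports no experiments.

\appendix

\section{Related Work}\label{app:related}

\paragraph{Sign and Block-normalized Descent.}
The scheme of coordinate-wise smoothness, batch size $T$ and telescoping comes from \citet{bernstein}, as does the sign-mismatch estimate that we avoid. \citet{you} analyze layerwise normalization with large batches. \citet{balles20} present block normalization as the blockwise counterpart of sign descent. Lemma~\ref{lem:descent} is a weighted descent estimate in that geometry, for directions that need not be steepest.

\paragraph{Spectral and Row Geometry.}
\citet{shen} bound the nuclear norm of the gradient for Muon. Under Frobenius smoothness with constant $L_0$, their bound already has the term $\eta rL_0/2$ that \eqref{eq:master} gives for unit weights. \citet{deng} analyze a row-normalized optimizer in mixed row norms. The closest idea to ours is in \citet[Appendix B.4]{chang}, who observe that control of row energies gives a common analysis of polar and row-normalized updates. Inequality~\eqref{eq:rows} itself is standard. Our contribution is to use it to merge and sharpen the two DeVA theorems.

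\paragraph{Adaptive Spectral Methods.}
The three theorems are due to \citet{song}, whose proofs are the only earlier ones we know. We keep the splitting $\nabla f=g-e$ from their matrix proof. The Jensen step in our vector proof is the one they use for their matrix corollary, and \eqref{eq:svd} rearranges the familiar formula $\msign(G)=(GG^T)^{-1/4}G(G^TG)^{-1/4}$, which they also use. Related to Remark~\ref{rem:psi}, \citet{zhang} show that rescaling the rows of a polar factor can weaken its alignment with the gradient.

\section{Proofs for Section~\ref{sec:methods}}\label{app:methods}

\subsection{Proof for Theorem~\ref{thm:coord}}
\begin{proof}
Let $Z=Q_L^TGQ_R$, with SVD $Z=U\Sigma V^T$. Then
\begin{equation}\label{eq:svd}
Z=(U\Sigma^{1/2}U^T)(UV^T)(V\Sigma^{1/2}V^T)=(ZZ^T)^{1/4}\msign(Z)(Z^TZ)^{1/4}.
\end{equation}
Since $ZZ^T=\diag(\alpha_i^2)$ and $Z^TZ=\diag(\beta_j^2)$, this says $Z_{ij}=(\alpha_i\beta_j)^{1/2}\msign(Z)_{ij}$. The $Z_{ij}$ are the coordinates of $\fvec(G)$ in the basis $Q_L\otimes Q_R$, so local stability gives
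\[
(Q_L^T\Delta X^*Q_R)_{ij}=-\E[\alpha_i\beta_j]^{-1/2}Z_{ij}=-\Gamma_{ij}\msign(Z)_{ij}.\qedhere
\]
\end{proof}

\citet{song} write the update with $H^{1/2}H^{-1/2}$ inserted before $\fvec(G)$. This changes nothing, even for singular $H$, because $Z_{ij}=0$ whenever $\alpha_i\beta_j=0$.

\section{Proofs for Section~\ref{sec:analysis}}\label{app:analysis}

\paragraph{Setup.}
All expectations below are finite. The steps are bounded, so $f(x_t)$ is bounded for $t\le T+1$ by smoothness at $x_1$. So is $\nabla f(x_t)$, since minimizing over $y$ in Assumption~\ref{ass:smooth} gives $\sum_k\nabla_kf(x)^2/(2L_k)\le f(x)-f^*$.

\subsection{Proof for Lemma~\ref{lem:descent}}
\begin{proof}
Apply Assumption~\ref{ass:smooth} to $x_t$ and $x_{t+1}$, with $\nabla f(x_t)=g_t-e_t$. Then use Cauchy--Schwarz and $\sum_{k\in B}s_{t,k}^2\le1$ on each block:
\begin{align*}
\inner{g_t}{\gamma_t\odot s_t}-\frac{f(x_t)-f(x_{t+1})}{\eta}
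&\le\sum_k\Big(\gamma_{t,k}e_{t,k}s_{t,k}+\frac\eta2L_k\gamma_{t,k}^2s_{t,k}^2\Big)\\
&\le\sum_{B\in\mathcal P}\Big(\norm{(\gamma_t\odot e_t)_B}_2+\frac\eta2\,c_{t,B}\Big).
\end{align*}
Because $\gamma_t$ is $\F_{t-1}$-measurable,
\[
\E_t\norm{(\gamma_t\odot e_t)_B}_2\le\Big(\sum_{k\in B}\gamma_{t,k}^2\,\E_te_{t,k}^2\Big)^{1/2}\le\frac{a_{t,B}}{\sqrt b}.
\]
Take expectations and average over $t$. The function values telescope to $f(x_1)-\E f(x_{T+1})\le\Delta$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:vector}}
\begin{proof}
Use Lemma~\ref{lem:descent} with $s_t=\sign(g_t)$ and one-element blocks. Then $a_{t,\{k\}}=\gamma_{t,k}\sigma_k$ and $c_{t,\{k\}}=L_k\gamma_{t,k}^2$, so the right side of \eqref{eq:master} is the claimed bound. On the left,
\[
\E_t\inner{g_t}{\gamma_t\odot s_t}=\sum_k\gamma_{t,k}\E_t|g_{t,k}|\ge\sum_k\gamma_{t,k}|\E_tg_{t,k}|=\norm{\gamma_t\odot\nabla f(x_t)}_1.\qedhere
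\]
\end{proof}

\subsection{Proof for Theorem~\ref{thm:matrix}}
\begin{proof}
By \eqref{eq:rows}, Lemma~\ref{lem:descent} applies to $s_t=\msign(G_t)$ with $r$ blocks: the rows if $n\le m$, and the columns otherwise. Apply Cauchy--Schwarz to the $rT$ numbers $a_{t,B}$, and bound each maximum $c_{t,B}$ by the corresponding sum:
\[
\frac1T\sum_{t,B}a_{t,B}\le\Big(\frac rT\sum_{t,B}a_{t,B}^2\Big)^{1/2}=\sqrt r\,\norm{\hat\Gamma\odot\sigma}_F,
\qquad
\frac1T\sum_{t,B}c_{t,B}\le\sum_{i,j}L_{ij}\hat\Gamma_{ij}^2 .
\]
Substitute these into \eqref{eq:master} with $\eta=1/\sqrt T$ and $b=T$.
\end{proof}

\subsection{Proof for Corollary~\ref{cor:spectral}}
\begin{proof}
We have $\inner{G_t}{\msign(G_t)}=\norm{G_t}_*$, and $\E_t\norm{G_t}_*\ge\norm{\nabla f(X_t)}_*$ by Jensen's inequality. With rows as blocks, the right side of \eqref{eq:master} is at most $\Delta/(\eta T)+\eta C/2+A/\sqrt b$. The first two terms sum to $\sqrt{2\Delta C/T}$, and the third is at most that quantity.
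\end{proof}

\subsection{Examples for Remarks~\ref{rem:expect} and~\ref{rem:psi}}\label{app:remarks}

\paragraph{The expectations are needed.}
Take $d=n=m=1$, $f(x)=x^2/2$, $x_1=0$ and standard Gaussian sample noise, so that $\Delta=0$ and $L=\sigma=1$. With unit weights, there is positive probability that $g_1,\dots,g_T$ are all negative. On this event $x_t=(t-1)/\sqrt T$, and the average of $|f'(x_t)|$ is $(T-1)/(2\sqrt T)$. For $T\ge7$ this exceeds the printed vector bound $5/(2\sqrt T)$. Since $\E_t|g_t|\ge|f'(x_t)|$, the printed matrix bound $3/(2\sqrt T)$ also fails on this event if $\psi$ is read as a conditional expectation.

If $\psi$ is a total expectation, take $T=2$ and $\Gamma_1=1$, and let $\Gamma_2=K$ when $g_1>0$ and $\Gamma_2=1$ otherwise. Then $\psi(G_2)\to\infty$ as $K\to\infty$. On the event $g_1\le0$, the right side without its expectations does not depend on $K$.

\paragraph{The weighted inner product can be negative.}
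Let
\[
G=\begin{pmatrix}-1&-3\\3&7\end{pmatrix}
=\begin{pmatrix}1&-1\\1&1\end{pmatrix}\begin{pmatrix}1&2\\2&5\end{pmatrix},
\qquad
\Gamma=\begin{pmatrix}14&1\\1&1\end{pmatrix}.
\]
The first factor of $G$ is $\sqrt2$ times a rotation and the second is positive definite, so $\msign(G)$ is that rotation. Hence $\inner{G}{\Gamma\odot\msign(G)}=(-14+3+3+7)/\sqrt2<0$.

\end{document}
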